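# The price of inexact dual proximal steps in nonbilinear convex–concave saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the dual proximal subproblems must be solved for acceleration to survive in the saddle-point class of Kolossoski and Monteiro. With exact solves, their method reaches gap $\varepsilon$ in $\mathcal O(1+N_x+N_y)$ iterations, where $N_x$ and $N_y$ measure the primal curvature and the coupling. We allow a tolerance $0<\delta\le\varepsilon/9$ in an absolute hybrid proximal extragradient (HPE) error criterion. For $N_x+N_y\ge14$, we show that the dimension-independent number of primal gradients required is
$$\Theta\Big(N_x+N_y+N_x\sqrt{N_y\,\delta/\varepsilon}\Big).$$
The lower bound holds on Euclidean balls of sufficiently large dimension, for randomized methods with any prescribed number of dual solves. A deterministic method attains the bound for general strongly convex Bregman distances with $\mathcal O(1+N_y)$ dual solves. The third term is absent for bilinear coupling. Hence the bilinear and nonbilinear classes, which obey the same bound under exact solves, are polynomially separated under inexact ones.

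**Keywords:** saddle-point problem; lower complexity bound; inexact proximal method; hybrid proximal extragradient method; Bregman distances

**Mathematics Subject Classification:** 90C25; 90C47; 90C60

## 1. Introduction

Let $X$ and $Y$ be bounded convex subsets of finite-dimensional normed spaces, and consider the problem
$$\min_{x\in X}\max_{y\in Y}\ \hat\Phi(x,y):=\Phi(x,y)+\phi(x),\tag{1}$$
where $\phi$ is a simple convex function and $\Phi$ is a convex–concave function satisfying
$$\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|_*\le L_{xx}\|x-x'\|+L_{xy}\|y-y'\|.\tag{2}$$
No smoothness in $y$ is assumed. The accelerated non-Euclidean HPE method of Kolossoski and Monteiro [9] handles that variable by exactly solving subproblems of the form
$$\max_{y\in Y}\ \Phi(x,y)-\frac1\lambda D_2(y,c),\tag{3}$$
where $D_2$ is a Bregman distance. Let $R_1,R_2$ be the Bregman sizes of $X,Y$, and put
$$N_x:=\sqrt{\frac{L_{xx}R_1}{\varepsilon}},\qquad N_y:=\frac{L_{xy}\sqrt{R_1R_2}}{\varepsilon}.\tag{4}$$
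Their method reaches gap $\varepsilon$ with $\mathcal O(1+N_x+N_y)$ gradients and subproblems [9, (53)]. This is the bound known for the bilinear structure $\Phi(x,y)=f(x)+\langle Ax,y\rangle-g(y)$ [7,11]. Nonbilinear coupling therefore appears to cost nothing.

In general, however, (3) is a nonsmooth convex program that can only be solved approximately. Our main goal is to find the complexity of (1) when (3) is solved to a tolerance $\delta$ in the sense of Definition 2.1. The answer is given by
$$\mathcal N(\delta):=N_x+N_y+N_x\sqrt{N_y\,\delta/\varepsilon}.\tag{5}$$

First, let $0<\delta\le\varepsilon$ and $N_x+N_y\ge14$. On Euclidean balls whose dimension is large relative to the total number of oracle calls, every randomized method needs $\Omega(\mathcal N(\delta))$ gradients (Theorem 3.3). The method may choose $c$ and $\lambda$ freely, and may receive an exact value and a dual supergradient with each gradient. It may even solve $N_y/40$ of its subproblems to any smaller positive tolerance fixed in advance.

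Second, for $0\le\delta\le\varepsilon/9$, a deterministic method uses $\mathcal O(1+\mathcal N(\delta))$ gradients and $\mathcal O(1+N_y)$ subproblems in the full Bregman setting of [9] (Theorem 4.3).

For example, take $N_x=N_y=N$ large and $\delta=\varepsilon/9$. Bilinear problems still need only $\mathcal O(N)$ gradients, whereas the class of [9] needs $\Theta(N^{3/2})$. The order $N$ is recovered exactly when $\delta=\mathcal O(\varepsilon/N)$. The new term does not change the exponent of $\varepsilon$ when all other constants are fixed. It matters when $L_{xx}R_1\gg L_{xy}\sqrt{R_1R_2}$, the regime for which acceleration is designed.

Section 2 describes the oracle model and recalls two standard inequalities. Section 3 has three subsections, which construct the hard functions, derive the lower bound, and prove the proposition on which it rests. Section 4 presents the matching method, and Section 5 contains final remarks. The Appendix treats the bilinear case.

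### 1.1 Previous related works

Solodov and Svaiter [15] introduced an HPE-type error criterion for Bregman distances. He and Monteiro [7] combined HPE steps with acceleration for bilinear problems, and [9] extended their method to (1). Ouyang and Xu [12] proved lower bounds for bilinear problems with exact oracles. Inexact proximal steps are analysed by Rasch and Chambolle [14] for bilinear problems, and by Hien, Zhao and Haskell [8] for nonbilinear problems with smooth coupling and primal strong convexity. Both papers give upper bounds. Error criteria are compared in [1,14], and inaccurate inner solves with a low-dimensional block are studied in [6].

Devolder, Glineur and Nesterov [5] showed that fast gradient methods must accumulate the errors of an abstract $(\delta,L)$-oracle. Their intermediate methods [4], applied to a fixed smoothing of (1), need $\mathcal O(N+N^2\delta/\varepsilon)$ steps for the primal problem, where $N=1+N_x+N_y$. That trade-off is not a lower bound in our model, where the centre and stepsize in (3) may vary. Indeed, Theorem 4.3 improves on it.

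The closest lower bound is due to Podlipnova et al. [13]. They separate bilinear from nonbilinear coupling for smooth strongly convex–concave problems with gradient oracles, through a term involving the dual smoothness constant. Their model does not include the global operation (3), and by [9] an exact solver for (3) removes any dependence on dual smoothness. Our result shows how a separation returns when this solver is inexact.

From [13] we borrow the use of blocks whose interior coordinates have small weight and whose end points interact directly. The new ingredient is a dual variable that switches this interaction on, but gains so little by doing so that an inexact solver may ignore it. Flat regions and random rotations are used as in [2,17]. Our method combines the re-centring of [9] with accelerated gradient sliding, due to Lan and Ouyang [10].

## 2. Background material

This section has two parts. The first fixes the assumptions and oracles, and the second records the inequalities used for the upper bounds.

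### 2.1 Notation, assumptions and oracles

We assume the following.

- **(A.1)** $X,Y$ are nonempty bounded convex sets, $\phi$ is a proper closed convex function with domain $X$, and $\Phi$ is convex–concave on $X\times Y$.
- **(A.2)** $\Phi(\cdot,y)$ is differentiable, and (2) holds on $X\times Y$ with $L_{xx}\ge0$ and $L_{xy}>0$.
- **(A.3)** $w_1,w_2$ are distance generating functions in the sense of [9, Definition 3.1]. They are $1$-strongly convex on $X,Y$, and the interiors of their domains contain the relative interiors of $X,Y$, respectively.

After scaling $w_1$ and $w_2$, every problem of [9, Section 4] has this form. Let $X^0:=X\cap\operatorname{int}\operatorname{dom}w_1$, define $Y^0$ likewise, and set
$$D_i(a,b):=w_i(a)-w_i(b)-\langle\nabla w_i(b),a-b\rangle .$$
Fix $(x^0,y^0)\in X^0\times Y^0$. The numbers $R_1:=\sup_XD_1(\cdot,x^0)$ and $R_2:=\sup_YD_2(\cdot,y^0)$ are assumed positive. Accuracy is measured by
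$$\operatorname{gap}(x,y):=\sup_{(x',y')\in X\times Y}\big[\hat\Phi(x,y')-\hat\Phi(x',y)\big].$$
In the *Euclidean setting of dimension $d$*, the sets $X,Y\subset\mathbb R^d$ are balls of radii $\sqrt{2R_1},\sqrt{2R_2}$ about $x^0=y^0=0$, the function $\phi$ is the indicator of $X$, and $w_i=\|\cdot\|_2^2/2$.

**Definition 2.1.** Given $x\in X$, $c\in\operatorname{int}\operatorname{dom}w_2$ and $\lambda>0$, a pair $(\tilde y,y^+)\in Y^0\times Y^0$ *solves (3) with tolerance $\delta$* if
$$\Phi(x,y)-\Phi(x,\tilde y)\le\frac{D_2(y,c)-D_2(y,y^+)-D_2(\tilde y,c)}{\lambda}+\delta\qquad\forall y\in Y.\tag{6}$$

Three remarks explain this definition. First, expanding the Bregman distances shows that (6) is equivalent to the existence of $\eta\ge0$ with
$$\frac{\nabla w_2(c)-\nabla w_2(y^+)}{\lambda}\in\partial_\eta\big[-\Phi(x,\cdot)+\mathcal I_Y\big](\tilde y),\qquad D_2(\tilde y,y^+)+\lambda\eta\le\lambda\delta,$$
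where $\mathcal I_Y$ is the indicator of $Y$. This is the HPE criterion [9, (7)] with an absolute right-hand side. Second, the exact solution of (3), used as both $\tilde y$ and $y^+$, satisfies (6) with $\delta=0$. Third, (6) implies that $\tilde y$ is a $\delta$-maximizer of (3), so our lower bound also applies to that weaker notion.

A *primal call* at $(x,y)\in X\times Y$ returns $\nabla_x\Phi(x,y)$. A *dual call* at $(x,c,\lambda)$ with tolerance $\delta$ returns a pair satisfying (6). For the lower bound, where $\Phi$ is Lipschitz, we also consider *extended primal calls*. These additionally return $\Phi(x,y)$ and the least-norm supergradient of $\Phi(x,\cdot)$ on $Y$ at $y$.

A method knows $X,Y,\phi,w_1,w_2$ and the constants. Its queries and its output in $X\times Y$ are arbitrary measurable functions of earlier answers and a random seed. All other computation is free.

### 2.2 Two inequalities for accelerated steps

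Let $\ell$ be affine, let $a_l\in X^0$, and let the weights $\beta_l\ge0$ have positive sum. For $i>0$, the function $i(\ell+\phi)+\sum_l\beta_lD_1(\cdot,a_l)$ has a unique minimizer $x^+$, which lies in $X^0$ [9, Proposition A.1]. Its optimality condition gives, for all $x\in X$,
$$i(\ell+\phi)(x^+)+\sum_l\beta_lD_1(x^+,a_l)\le i(\ell+\phi)(x)+\sum_l\beta_l\big[D_1(x,a_l)-D_1(x,x^+)\big].\tag{7}$$

Put $S_i:=i(i+1)/2$. The next estimate is standard; see [16].

**Lemma 2.2.** *Let $f$ be convex with $L$-Lipschitz gradient on $X$. For $\tilde x,u,u^+\in X$ and $i\ge1$, let $\ell$ be the linearization of $f$ at $\breve x:=(S_{i-1}\tilde x+iu)/S_i$, and put $\tilde x^+:=(S_{i-1}\tilde x+iu^+)/S_i$. Then*
$$S_i(f+\phi)(\tilde x^+)\le S_{i-1}(f+\phi)(\tilde x)+i(\ell+\phi)(u^+)+L\|u^+-u\|^2.$$

*Proof.* We have $f(\tilde x^+)\le\ell(\tilde x^+)+\frac{Li^2}{2S_i^2}\|u^+-u\|^2$. Now use the convexity of $\ell+\phi$, together with $\ell\le f$ and $i^2\le2S_i$. ∎

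## 3. A lower complexity bound

This section shows that the order (5) cannot be improved. Norms are Euclidean unless marked otherwise.

### 3.1 A family of hard saddle functions

Fix integers $p,r\ge1$ and let $n:=pr$. Let $B\subset\mathbb R^n$ be the ball of radius $\sqrt{2p}$ about the origin. Write $P_s$ for the projection onto the first $s$ coordinates, and $\|x\|_{>s}:=\max_{j>s}|x_j|$. For $s\ge n$, these are the identity and zero.

Put $\omega_j:=1$ if $r$ divides $j$, and $\omega_j:=\sqrt r$ otherwise. The vector $e$ with entries $e_j:=1/\omega_j$ belongs to $B$. With the convention $x_0:=1$, define
$$\xi_j:=\omega_{j-1}x_{j-1}-\omega_jx_j\quad(1\le j\le n),\qquad \xi^i:=(\xi_{(i-1)r+1},\dots,\xi_{ir})\quad(1\le i\le p).$$
For a small parameter $\nu\in(0,1/2]$, let
$$\theta(a):=\min\Big\{1,\frac{(a-\nu)_+}{1-\nu}\Big\},\qquad \mu_i(y):=\min\Big\{1,\ \min_{1\le j\le ir}(\omega_jy_j+j\nu)\Big\}.$$
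Since $\min\{1,a\}\le\theta(a)+\nu$, we have
$$\mu_i(y)\le\theta(y_{ir})+(n+1)\nu.\tag{8}$$

For $z\in\mathbb R^r$, let $G(z):=\frac\kappa2\sum_j(|z_j|-\nu)_+^2$. We use three choices of $\kappa$, of a second function $H$, and of a constant $b$.

| Type | Restriction | $\kappa$ | $H(z)$ | $b$ | $(\ell_{xx},\ell_{xy})$ |
|---|---|---|---|---|---|
| I | $p=1$ | $2r$ | $G(z)$ | $0$ | $(8r^2,\,0)$ |
| II | $r=1$ | $0$ | $z$ | $3\sqrt p$ | $(0,\,5)$ |
| III | none | $r/b$ | $\frac\kappa2\lVert z\rVert^2+\psi(\sum_jz_j)$ | any $b>0$ | $(4r^2/b,\,5)$ |

Here $\psi(0):=0$ and $\psi'(a):=\min\{1,(1-a/b)_+\}$. The hard function on $B\times B$ is
$$F(x,y):=\sum_{i=1}^p\Big[\big(1-\theta(y_{ir})\big)G(\xi^i)+\theta(y_{ir})\big(H(\xi^i)-b\big)+b\,\mu_i(y)-C\,(y_{ir}-1)_+\Big],\tag{9}$$
where $C:=2\max\{b+G(\xi^i)-H(\xi^i):x\in B,\ 1\le i\le p\}$.

Types I and II account for $N_x$ and $N_y$, and type III accounts for the new term. In type III, block $i$ is a chain that takes $r$ primal calls to cross. Raising $y_{ir}$ replaces $G$ by $H$, which joins the two ends of the block directly. These shortcuts together create a gap of order one. Yet the shortcut of the block currently being crossed is worth at most $b$ to the maximizing player.

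**Lemma 3.1.** *Fix a type and its parameters, and put $\tau:=pb(n+1)\nu$. For all sufficiently small $\nu$, all $0<\zeta\le\nu/(2\sqrt r)$, all $x,y\in B$ and all integers $s,t\ge0$, the following hold.*

*(a) $F$ is Lipschitz and convex–concave on $B\times B$, and satisfies (2) with the constants $(\ell_{xx},\ell_{xy})$ in the table.*

*(b) If $\|x\|_{>s}<\zeta$ and $\|y\|_{>s+1}<\zeta$, then $F(x,y)=F(P_{s+1}x,P_{s+2}y)$.*

*(c) If $x=P_sx$, then $F(x,y)-F(x,P_ty)$ is at most $b+\tau$ when $t\ge s+1$, and at most $\tau$ when $t\ge s+r$.*

*(d) If $|x_n|<\zeta$, then $F(x,e)-F(e,y)>1/2$.*

*Proof.* We first check the following facts:

- $G$ and $H$ are convex, have $\kappa$-Lipschitz gradients, and vanish at $0$;
- $(H-G)(\xi^i)\le b$ for $x\in B$;
- $H(z)\ge\sum_jz_j$ in types II and III.

They are immediate in types I and II, since in type II we have $|\xi_j|\le2\sqrt{2p}\le b$. In type III, $-1/b\le\psi''\le0$ almost everywhere and $\kappa=r/b$, so the Hessian of $H$ lies between $0$ and $\kappa I$. Moreover,
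$$a-\frac{a^2}{2b}\le\psi(a)\le\frac b2,\qquad \frac\kappa2\|z\|^2\ge\frac1{2b}\Big(\sum_jz_j\Big)^2,$$
which gives $H(z)\ge\sum_jz_j$. Finally, write
$$(H-G)(z)=\psi\Big(\sum_jz_j\Big)+E(z).\tag{10}$$
Here $E(0)=0$ and every partial derivative of $E$ lies in $[-\kappa\nu,\kappa\nu]$. Thus $E(\xi^i)\le b/2$ on $B$ for small $\nu$, and the facts follow.

(a) Lipschitz continuity is clear. Convexity in $x$ follows from $0\le\theta\le1$. For concavity in $y$, put $h:=(H-G)(\xi^i)-b\in[-C/2,0]$. The function $a\mapsto h\theta(a)-C(a-1)_+$ has the successive slopes $0$, $h/(1-\nu)$ and $-C$, and is therefore concave. Each $\mu_i$ is concave as well.

The linear part of $x\mapsto\xi$ has norm at most $2\sqrt r$. Hence $\nabla_xF(\cdot,y)$ is Lipschitz with constant $4\kappa r=\ell_{xx}$.

Next let $a_i:=\theta(y_{ir})-\theta(y'_{ir})$, so that $\|a\|\le2\|y-y'\|$. Then
$$\nabla_xF(x,y)-\nabla_xF(x,y')=\sum_ia_i\nabla_x\big[(H-G)(\xi^i)\big].$$
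This vanishes in type I. The entries of $\xi^i$ sum to $x_{(i-1)r}-x_{ir}$. Consequently, the right side has norm at most $2\|a\|$ in type II. In type III, by (10) and $|\psi'|\le1$, its norm is at most $(2+2r\kappa\nu)\|a\|$. Both bounds are at most $5\|y-y'\|$ for small $\nu$.

(b) If $ir>s+1$, then $\theta(y_{ir})=(y_{ir}-1)_+=0$ both before and after truncation. If $j>s+2$, then
$$\omega_jy_j+j\nu>(s+\tfrac52)\nu>\omega_{s+2}y_{s+2}+(s+2)\nu,$$
again both before and after truncation. Thus no $\mu_i$ changes.

Truncating $x$ changes only those $\xi_j$ with $j\ge s+2$, and these stay in $(-\nu,\nu)$. Hence no $G$-term changes. An $H$-term has nonzero weight only if $ir\le s+1$, in which case $\xi^i$ is unchanged.

(c) Summands of (9) with $ir\le t$ agree at $y$ and $P_ty$. Suppose $ir>t$, and let $z:=\min\{1,\min_{1\le j\le t}(\omega_jy_j+j\nu)\}$. Then $\mu_i(y)\le z$ and $\mu_i(P_ty)\ge\min\{z,0\}$. With (8), this gives
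$$\mu_i(y)-\mu_i(P_ty)\le\theta(y_{ir})+(n+1)\nu .$$
The $i$th summand at $y$ therefore exceeds the one at $P_ty$ by at most
$$\theta(y_{ir})\,(H-G)(\xi^i)+b(n+1)\nu.$$
Since $x=P_sx$, we have $\xi^i=0$ unless $(i-1)r\le s$. At most one index satisfies $(i-1)r\le s<t<ir$, and none does if $t\ge s+r$. Summing over $i$ proves (c).

(d) At $x=e$ all $\xi_j$ vanish, so (8) gives $F(e,y)\le\tau$. Also $F(x,e)=\sum_iH(\xi^i)$, and $\sum_j\xi_j=1-x_n\ge1-\nu$. Hence $F(x,e)\ge1-\nu$ in types II and III. In type I, the Cauchy–Schwarz inequality gives $F(x,e)\ge(1-(r+1)\nu)_+^2$. The claim follows for small $\nu$. ∎

### 3.2 The main result

For $d\times n$ matrices $U,V$ with orthonormal columns, define
$$\Phi^{U,V}(x,y):=F(U^{\mathsf T}x,V^{\mathsf T}y)$$
on the product of two balls of radius $\sqrt{2p}$ in $\mathbb R^d$. This function inherits Lemma 3.1(a). The following proposition is proved in Section 3.3.

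**Proposition 3.2.** *Fix a type and its parameters, a number $\delta_0>0$ and an integer $M$. There exist $\nu$ and $d$ with the following property. Consider a randomized method that makes at most $M$ calls, requests only tolerances at least $\delta_0$, and satisfies one of these conditions:*

*(a) it makes fewer than $n/2$ extended primal calls and, in type III, at most $p/2$ dual calls with tolerance below $2b$;*

*(b) the type is II, the primal calls are not extended, and there are fewer than $n$ dual calls.*

*Then there are $U,V$ and a dual oracle for $\Phi^{U,V}$ such that the output has gap larger than $1/2$ with probability at least $9/10$. The oracle is a fixed function of the query and always returns $\tilde y=y^+$.*

**Theorem 3.3.** *Let $L_{xx}\ge0$, let $L_{xy},R_1,R_2>0$, let $0<\delta_0\le\delta\le\varepsilon$, and let $M$ be an integer. For each of the two cases below there is a dimension $d$ with the following property. In the Euclidean setting of dimension $d$, consider a randomized method that makes at most $M$ calls and requests only tolerances at least $\delta_0$. Suppose that either*

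*(a) $N_x+N_y\ge14$, the method makes fewer than $\mathcal N(\delta)/272$ extended primal calls, and at most $N_y/40$ of its dual calls have tolerance below $\delta$; or*

*(b) its primal calls are not extended, and it makes fewer than $\lfloor N_y/10\rfloor$ dual calls.*

*Then, for some Lipschitz $\Phi$ satisfying (A.1)–(A.2) and some valid dual oracle, its output has gap larger than $\varepsilon$ with probability at least $9/10$.*

*Proof.* We take
$$\Phi(x,y):=2\varepsilon\,\Phi^{U,V}\big(\sqrt{p/R_1}\,x,\ \sqrt{p/R_2}\,y\big).$$
This scaling multiplies gaps and tolerances by $2\varepsilon$. A dual call with stepsize $\lambda$ becomes one with stepsize $2\varepsilon p\lambda/R_2$ for $\Phi^{U,V}$. Condition (2) holds whenever
$$2p\,\ell_{xx}\le N_x^2,\qquad 2p\,\ell_{xy}\le N_y.\tag{11}$$
It remains to choose the parameters and apply Proposition 3.2 with $\delta_0/(2\varepsilon)$ in place of $\delta_0$.

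For (b), use type II with $n=p=\lfloor N_y/10\rfloor$.

For (a), put $\rho:=\delta/\varepsilon$, $T:=N_x\sqrt{\rho N_y}$ and
$$K:=\max\{N_x/4,\ N_y/10,\ T/20\}.$$
Then $K\ge1$ and $\mathcal N(\delta)\le34K$. If $K=N_x/4$, use type I with $r=\lfloor K\rfloor$. If $K=N_y/10$, use type II with $p=\lfloor K\rfloor$. In both cases (11) holds and $n\ge K/2$.

Otherwise $T>5N_x$ and $T>2N_y$. Since $\rho\le1$, the first inequality gives $N_y>25$. Use type III with
$$b:=\frac\rho4,\qquad p:=\Big\lfloor\frac{N_y}{10}\Big\rfloor\ge\frac{N_y}{20},\qquad r:=\Big\lfloor\frac{T}{2N_y}\Big\rfloor\ge\frac{T}{4N_y}.$$
Then $2p\,\ell_{xx}=32pr^2/\rho\le0.8N_x^2$ and $2p\,\ell_{xy}\le N_y$, so (11) holds. Also $n\ge T/80=K/4$. The scaled value of $\delta$ is $\rho/2=2b$, and $N_y/40\le p/2$.

In every case $n/2\ge K/8\ge\mathcal N(\delta)/272$, so Proposition 3.2(a) applies. ∎

### 3.3 Proof of Proposition 3.2

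The proof defines the oracle and then compares the true run with a simulated one that uses only the leading columns of $U$ and $V$.

Choose $\nu$ so that Lemma 3.1 holds and $\tau\le\delta_0/4$. Let $\Lambda>0$ satisfy
$$|F(x,y)-F(x',y')|\le\Lambda\big(\|x-x'\|_\infty+\|y-y'\|_\infty\big)\quad\text{on }B\times B,$$
and set $\zeta:=\min\{\nu/(2\sqrt r),\,\delta_0/(12\Lambda)\}$. Write $\Phi:=\Phi^{U,V}$ and
$$\Phi_{s,t}(x,y):=F(P_sU^{\mathsf T}x,P_tV^{\mathsf T}y).$$

*Step 1: the dual oracle.* A query $(x,c,\lambda)$ with tolerance $\delta'\ge\delta_0$ is answered as follows.

1. Set $q:=1$ if $\delta'\ge2b$, and $q:=r$ otherwise.
2. Let $a\ge0$ be the least integer with $\|U^{\mathsf T}x\|_{>a}<\zeta$.
3. For $l\ge a+q$, let $y^l$ be the exact solution of (3) with $\Phi_{a,l}$ in place of $\Phi$.
4. Return $\tilde y=y^+=y^l$ for the least $l\ge a+q$ such that $\|V^{\mathsf T}y^l\|_{>l}<\zeta$.

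The last condition holds for every $l\ge n$, so the rule is well defined. By Lemma 3.1(c) and the choice of $q$,
$$\Phi(x,y)\le F(P_aU^{\mathsf T}x,V^{\mathsf T}y)+\Lambda\zeta\le\Phi_{a,l}(x,y)+\frac{\delta'}2+\tau+\Lambda\zeta$$
for all feasible $y$. At the returned point, $\Phi(x,y^l)\ge\Phi_{a,l}(x,y^l)-2\Lambda\zeta$. The pair $(y^l,y^l)$ satisfies (6) for $\Phi_{a,l}$ with tolerance zero. It therefore satisfies (6) for $\Phi$ with tolerance
$$\delta'/2+\tau+3\Lambda\zeta\le\delta'.$$
Thus the oracle is valid for every $U,V$ and every such query.

*Step 2: the simulation.* We may assume that the method respects its budgets for every sequence of answers, by stopping it if necessary. The simulation keeps two counters, initially $(s,t)=(0,0)$. To *test* a primal vector $x$ means to check that $\|U^{\mathsf T}x\|_{>s}<\zeta$. To test a dual vector $y$ means to check that $\|V^{\mathsf T}y\|_{>t}<\zeta$. Test outcomes do not influence the simulation.

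- At a dual call, set $t\leftarrow\max\{t,s+q\}$. Answer by the rule of Step 1 with $UP_s,VP_t$ in place of $U,V$. This selects $a\le s$ and $l\le t$. Test $x$ and all $y^l$ with $a+q\le l\le t$; at most $n$ of these $y^l$ are distinct.
- At a primal call, first test $x$ and $y$. In case (a), put $\sigma:=\max\{s,t-1\}$ and set $(s,t)\leftarrow(\sigma+1,\sigma+2)$. In case (b), set $s\leftarrow\max\{s,t\}$. Answer using $\Phi_{s,t}$ with the updated counters.
- At termination, test the primal output.

*Step 3: if all tests succeed, the simulated run is the true run.* It suffices to check that each simulated answer equals the true answer to the same query.

At a dual call, the coordinates discarded by $P_s$ and $P_t$ are smaller than $\zeta$ in absolute value. They therefore affect neither the choice of $a$ nor the choice of $l$. Moreover, $\Phi_{a,l}$ is unchanged by the truncation when $a\le s$ and $l\le t$. The answers agree.

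At a primal call in case (a), apply Lemma 3.1(b) with index $\sigma$. Since its hypotheses are strict inequalities, $\Phi=\Phi_{\sigma+1,\sigma+2}$ on a relative neighbourhood of the query. Hence the extended answers agree.

In case (b), we have $\nabla_xF(x,y)=\sum_i\theta(y_i)\nabla\xi_i$, which does not depend on $x$. If $\|y\|_{>t}<\zeta$, only the terms with $i\le t$ remain, and they are supported on the first $t$ coordinates. The gradients again agree.

*Step 4: the tests succeed with high probability.* Draw $U$ and $V$ uniformly, independently of each other and of the seed. Counters never decrease. Thus the event that a given test occurs with counters $(s,t)$, and the vector $z$ tested on that event, are determined by the seed, $UP_s$ and $VP_t$.

Given these data, the remaining columns of $U$ form a uniform orthonormal frame in the orthogonal complement of the first $s$. For $s<n$, the conditional expectation of $\|(I-P_s)U^{\mathsf T}z\|^2$ is therefore at most
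$$\frac{n-s}{d-s}\|z\|^2\le\frac{2pn}{d}.$$
For $s\ge n$ the test cannot fail. The same reasoning applies to $V$. By Markov's inequality, each test fails with probability at most $2pn/(d\zeta^2)$. There are at most $(n+1)M+1$ tests, so all succeed with probability at least $9/10$ once
$$d\ge20pn\big((n+1)M+1\big)/\zeta^2 .$$

*Step 5: conclusion.* In case (a), the quantity $\max\{s,t-1\}$ starts at zero. It grows by one at a primal call and by at most $q-1$ at a dual call. In types I and II we always have $q=1$. In type III, $q>1$ occurs at most $p/2$ times. The final value is therefore less than $n/2+pr/2=n$.

In case (b), $\max\{s,t\}$ is unchanged by primal calls and grows by at most one at a dual call. It too stays below $n$.

Hence $s<n$ at termination. If all tests succeed, the true output $(x,y)$ satisfies $|(U^{\mathsf T}x)_n|<\zeta$, and Lemma 3.1(d) gives
$$\operatorname{gap}(x,y)\ge\Phi(x,Ve)-\Phi(Ue,y)>1/2.$$
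Averaging over $(U,V)$ yields a fixed pair for which this has probability at least $9/10$ over the seed. ∎

## 4. An accelerated method attaining the lower bound

This section returns to the general assumptions (A.1)–(A.3). Section 4.1 describes an inner scheme with a fixed dual centre. Section 4.2 re-centres it and selects the parameters. Every dual call has tolerance $\delta\ge0$.

### 4.1 The inner scheme

For fixed $c$ and $\lambda$, let $\Psi(x,y):=\Phi(x,y)-D_2(y,c)/\lambda$. The first result shows that one dual answer remains useful near the point where it was computed.

**Lemma 4.1.** *If $(\tilde y,y^+)$ answers a dual call at $(\bar x,c,\lambda)$, then*
$$\Psi(x,y)\le\Psi(x,\tilde y)+\lambda L_{xy}^2\|x-\bar x\|^2+2\delta\qquad\forall(x,y)\in X\times Y.$$

*Proof.* By (6) and strong convexity,
$$\Psi(\bar x,y)-\Psi(\bar x,\tilde y)\le\delta-\frac{\|y-y^+\|^2}{2\lambda}.$$
Taking $y=\tilde y$ gives $\|\tilde y-y^+\|^2\le2\lambda\delta$. Put $a:=L_{xy}\|x-\bar x\|$. Integrating (2) along $[\bar x,x]$ shows that replacing $\bar x$ by $x$ increases the left side by at most
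$$a\|y-\tilde y\|\le a\|y-y^+\|+a\|y^+-\tilde y\|\le\lambda a^2+\frac{\|y-y^+\|^2}{2\lambda}+\delta.$$
Adding the two estimates proves the lemma. ∎

**Algorithm 1** (inner scheme).

*Input:* integers $k,m\ge1$, a stepsize $\lambda>0$, a centre $c\in Y^0$, and a list $x_{1-m},\dots,x_0\in X^0$.

(0) Set $\beta:=2L_{xx}$, $\gamma:=4m\lambda L_{xy}^2$, $\tilde x_0:=x_0$ and $l:=1$.

(1) Let $I_l:=\{(l-1)m+1,\dots,lm\}$ and
$$\bar x_l:=\frac1{S_{lm}}\Big(S_{(l-1)m}\tilde x_{(l-1)m}+\sum_{i\in I_l}i\,x_{i-m}\Big).$$
Make a dual call at $(\bar x_l,c,\lambda)$, and let $y_l$ be the first component of the answer.

(2) For $i\in I_l$ in increasing order, compute
$$\begin{aligned}
\breve x_i&:=(S_{i-1}\tilde x_{i-1}+i\,x_{i-1})/S_i,\\
x_i&:=\operatorname*{argmin}_x\ \big\{i\langle\nabla_x\Phi(\breve x_i,y_l),x\rangle+i\phi(x)+\beta D_1(x,x_{i-1})+\gamma D_1(x,x_{i-m})\big\},\\
\tilde x_i&:=(S_{i-1}\tilde x_{i-1}+i\,x_i)/S_i .
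\end{aligned}$$

(3) If $l<k$, increase $l$ by one and return to step 1.

(4) Set $\tilde x:=\tilde x_{km}$ and $\tilde y:=\sum_{l=1}^k(S_{lm}-S_{(l-1)m})\,y_l/S_{km}$. Make a dual call at $(\tilde x,c,\lambda)$, and let $c^+$ be the second component of the answer. Output $(\tilde x,\tilde y)$, the centre $c^+$, and the list $x_{(k-1)m+1},\dots,x_{km}$.

**end**

Three features of the scheme deserve comment. First, it makes $km$ primal calls but only $k+1$ dual calls. Second, $\bar x_l$ predicts $\tilde x_{lm}$ from iterates that are already available, and the term centred at $x_{i-m}$ pays for the prediction error. Third, the two Bregman terms sum to a multiple of $w_1$ plus an affine function, so the primal subproblem has the same form as in [9].

Define
$$\Pi_i(x):=\beta D_1(x,x_i)+\gamma\sum_{j=0}^{m-1}D_1(x,x_{i-j}).$$

**Proposition 4.2.** *For all $(x,y)\in X\times Y$, the output of Algorithm 1 satisfies*
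$$\hat\Phi(\tilde x,y)-\hat\Phi(x,\tilde y)\le\frac{\Pi_0(x)-\Pi_{km}(x)}{S_{km}}+\frac{D_2(y,c)-D_2(y,c^+)}{\lambda}+(2k+1)\delta.\tag{12}$$

*Proof.* Put $h_l:=\Psi(\cdot,y_l)+\phi$ and $h:=\sup_{y\in Y}\Psi(\cdot,y)+\phi$. By Lemma 4.1, $h$ is finite on $X$. For $i\in I_l$, Lemma 2.2 and (7) give
$$S_ih_l(\tilde x_i)+\frac\gamma2\|x_i-x_{i-m}\|^2\le S_{i-1}h_l(\tilde x_{i-1})+i\,h_l(x)+\Pi_{i-1}(x)-\Pi_i(x).\tag{13}$$
We have $\tilde x_{lm}-\bar x_l=\sum_{i\in I_l}i(x_i-x_{i-m})/S_{lm}$ and $\sum_{i\in I_l}i^2\le2mS_{lm}$. Hence
$$S_{lm}\|\tilde x_{lm}-\bar x_l\|^2\le2m\sum_{i\in I_l}\|x_i-x_{i-m}\|^2 .$$
Lemma 4.1 and the choice of $\gamma$ now yield
$$S_{lm}h(\tilde x_{lm})\le S_{lm}h_l(\tilde x_{lm})+\frac\gamma2\sum_{i\in I_l}\|x_i-x_{i-m}\|^2+2\delta S_{lm}.$$
Summing (13) over $I_l$ and using $h_l\le h$, we obtain
$$\begin{aligned}
S_{lm}h(\tilde x_{lm})\le{}&S_{(l-1)m}h(\tilde x_{(l-1)m})+(S_{lm}-S_{(l-1)m})h_l(x)\\
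&+\Pi_{(l-1)m}(x)-\Pi_{lm}(x)+2\delta S_{lm}.
\end{aligned}$$
Now sum over $l$. Since $h_l(x)\le\hat\Phi(x,y_l)$ and $\hat\Phi(x,\cdot)$ is concave,
$$h(\tilde x)\le\hat\Phi(x,\tilde y)+\frac{\Pi_0(x)-\Pi_{km}(x)}{S_{km}}+2k\delta .$$
Finally, (6) for the call in step 4 gives
$$\hat\Phi(\tilde x,y)\le h(\tilde x)+\frac{D_2(y,c)-D_2(y,c^+)}\lambda+\delta.$$
The last two inequalities imply (12). ∎

### 4.2 The complete method

**Algorithm 2** (re-centred method).

(0) Given integers $J,k,m\ge1$, set $\lambda:=\dfrac{k}{3L_{xy}}\sqrt{R_2/R_1}$. Start with the centre $y^0$ and a list of $m$ copies of $x^0$.

(1) Run Algorithm 1 a total of $J$ times, passing the output centre and list of each run to the next.

(2) Return the mean of the $J$ pairs $(\tilde x,\tilde y)$.

**end**

**Theorem 4.3.** *Under (A.1)–(A.3), the output of Algorithm 2 has gap at most*
$$\frac{4L_{xx}R_1}{Jk^2m^2}+\frac{6L_{xy}\sqrt{R_1R_2}}{Jk}+3k\delta.\tag{14}$$
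*If $0\le\delta\le\varepsilon/9$, choose*
$$k:=\Big\lfloor\min\Big\{1+N_y,\frac{\varepsilon}{9\delta}\Big\}\Big\rfloor,\qquad J:=\Big\lceil\frac{18N_y}{k}\Big\rceil,\qquad m:=\max\Big\{1,\Big\lceil\frac{4N_x}{k\sqrt J}\Big\rceil\Big\},$$
*with $\varepsilon/0:=\infty$. Then the gap is at most $\varepsilon$. The method makes at most $1+72\,\mathcal N(\delta)$ primal calls and at most $2+38N_y$ dual calls.*

*Proof.* The function $\Pi_{km}$ of one run is the function $\Pi_0$ of the next. In the first run, $\Pi_0\le(\beta+m\gamma)R_1$. Average (12) over the runs, and use convexity–concavity and $S_{km}\ge k^2m^2/2$. The gap is then at most
$$\frac{4L_{xx}R_1}{Jk^2m^2}+\frac{8\lambda L_{xy}^2R_1}{Jk^2}+\frac{R_2}{J\lambda}+3k\delta .$$
Substituting $\lambda$ gives (14). With the stated parameters, its three terms are at most $\varepsilon/4$, $\varepsilon/3$ and $\varepsilon/3$.

We have $Jk\le18N_y+k\le1+19N_y$. Thus there are $J(k+1)\le2+38N_y$ dual calls. Also $1/k\le2/(1+N_y)+18\delta/\varepsilon$, so $J\le37+324N_y\delta/\varepsilon$. The number of primal calls is
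$$Jkm\le Jk+4N_x\sqrt J\le1+19N_y+25N_x+72N_x\sqrt{N_y\delta/\varepsilon}.\qquad∎$$

**Corollary 4.4.** *Let $N_x+N_y\ge14$ and $0<\delta\le\varepsilon/9$. In the Euclidean setting, consider methods whose dual calls have tolerance $\delta$, whose total number of calls is bounded independently of the dimension, and which reach gap $\varepsilon$ with probability at least $1/2$ on every instance.*

*(a) The optimal number of primal calls is $\Theta(\mathcal N(\delta))$. If $N_y\ge10$, the optimal number of dual calls is $\Theta(N_y)$. Algorithm 2 attains both orders simultaneously.*

*(b) For $N_x>0$, the order $\mathcal O(N_x+N_y)$ of primal calls is attainable if and only if*
$$\frac\delta\varepsilon=\mathcal O\Big(\frac1{N_y}+\frac{N_y}{N_x^2}\Big).$$

*Proof.* Statement (a) combines Theorems 3.3 and 4.3. For (b), square the relation $N_x\sqrt{N_y\delta/\varepsilon}=\mathcal O(N_x+N_y)$. ∎

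## 5. Concluding remarks

We close with three observations. First, suppose $N_x\ge N_y\ge10$. By Corollary 4.4, retaining the bound of [9] requires
$$\delta=\mathcal O\Big(\frac{\varepsilon^2}{L_{xy}\sqrt{R_1R_2}}\Big),$$
whereas $\delta=\varepsilon/2$ suffices for bilinear coupling by Proposition A.1. A variable tolerance does not avoid this requirement: by Theorem 3.3(a), it applies to $\Omega(N_y)$ of the dual calls.

Second, the lower bound gives a meaning to the stepsize-dependent estimate [9, (51)], which was proved for exact solves. Take $R_1=R_2$ and $\varepsilon/N_y\le\delta\le\varepsilon/9$. At the stepsize $\lambda=\varepsilon/(\delta L_{xy})$, that estimate has order $\mathcal N(\delta)$. As $\lambda$ varies over this range, it therefore traces the optimal trade-off between the number of gradients and the dual accuracy.

Third, our lower bound is Euclidean and high-dimensional. It does not exclude better bounds in fixed dimension or for particular non-Euclidean geometries. The upper bound is proved under the criterion (6), and we do not claim it for arbitrary $\delta$-maximizers of (3).

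## Appendix

This appendix supplies the bilinear bound used for comparison. It is a routine adaptation of the accelerated mirror-prox method of [3], with dual errors treated as in [14].

**Proposition A.1.** *Assume (A.1)–(A.3) and $\Phi(x,y)=f(x)+\langle Ax,y\rangle-g(y)$. For every $N\ge1$, a deterministic method with $2N$ primal calls and $N$ dual calls of tolerance $\delta$ reaches gap at most*
$$\frac{4L_{xx}R_1}{N^2}+\frac{4L_{xy}\sqrt{R_1R_2}}{N}+\delta .$$
*In particular, $\mathcal O(1+N_x+N_y)$ calls suffice whenever $\delta\le\varepsilon/2$.*

*Proof.* Put $\alpha:=NL_{xy}\sqrt{R_1/R_2}$ and $\beta:=2L_{xx}+N^2L_{xy}^2/\alpha$. Start from $x_0=\tilde x_0=x^0$ and $c_0=y^0$. For $i=1,\dots,N$, let $\breve x_i:=(S_{i-1}\tilde x_{i-1}+ix_{i-1})/S_i$ and
$$T_i(y):=\operatorname*{argmin}_x\big\{i\langle\nabla_x\Phi(\breve x_i,y),x\rangle+i\phi(x)+\beta D_1(x,x_{i-1})\big\}.$$
Set $u_i:=T_i(c_{i-1})$, and let $(y_i,c_i)$ answer a dual call at $(u_i,c_{i-1},i/\alpha)$. Then set $x_i:=T_i(y_i)$ and $\tilde x_i:=(S_{i-1}\tilde x_{i-1}+iu_i)/S_i$.

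Apply (7) to $u_i$ with test point $x_i$, and to $x_i$ with test point $x$. Adding these to Lemma 2.2, and writing $\hat f:=f+\phi$, gives
$$\begin{aligned}
&S_i\hat f(\tilde x_i)-S_{i-1}\hat f(\tilde x_{i-1})-i\hat f(x)+i\langle A(u_i-x),y_i\rangle\\
&\qquad\le\beta\big[D_1(x,x_{i-1})-D_1(x,x_i)-D_1(x_i,u_i)\big]+i\langle A(u_i-x_i),y_i-c_{i-1}\rangle .
\end{aligned}$$
By (6),
$$i\big[\langle Au_i,y-y_i\rangle-g(y)+g(y_i)\big]\le\alpha\big[D_2(y,c_{i-1})-D_2(y,c_i)-D_2(y_i,c_{i-1})\big]+i\delta .$$
Since $\alpha\beta\ge N^2L_{xy}^2$, Young's inequality yields
$$i\langle A(u_i-x_i),y_i-c_{i-1}\rangle\le\beta D_1(x_i,u_i)+\alpha D_2(y_i,c_{i-1}).$$
Add the three inequalities and sum over $i$. With $\tilde y:=\sum_iiy_i/S_N$, the convexity of $g$ gives
$$\hat\Phi(\tilde x_N,y)-\hat\Phi(x,\tilde y)\le\frac{\beta R_1+\alpha R_2}{S_N}+\delta.$$
The result follows from the values of $\alpha,\beta$ and from $S_N\ge N^2/2$. ∎
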